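# Size-Independent Gain-Mismatch Margins Under Intermittent Actuator Faults: Fourth-Root for Non-Square and Logarithmic for Square Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fault-tolerant prescribed performance designs often certify controllability by an auxiliary matrix, that is, by a quadratic Lyapunov function. We ask how much mismatch between the true control gain and the allocation matrix such designs can really tolerate. We consider scalar-gain feedback through the transposed allocation matrix, any number of coupled modules sharing that matrix, and actuator effectiveness varying arbitrarily in $[\epsilon,1]$. For two or more modules, an auxiliary matrix is guaranteed exactly below the spectral-norm mismatch $2\sqrt\epsilon/(1+\epsilon)$. The true margin for constant mismatch, taken uniformly in the number of modules, is much larger as $\epsilon\to0$. It has exact order $\epsilon^{1/4}$ for every over-actuated allocation matrix with full row rank and no zero column. For the identity allocation it is asymptotic to $\pi/(2\ln(1/\epsilon))$. The lower bounds hold for every number of modules, and the matching upper bounds hold from $1/\epsilon$ modules on. Below the margin, a backstepping controller achieves prescribed performance for strict-feedback systems of order at least two, provided that the mismatch is a Lipschitz function of time and the earlier states, and the earlier stages have auxiliary matrices.

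## I. Introduction

Control design for uncertain multiple-input multiple-output systems starts from a controllability condition, which restricts the unknown control gain $g$. A classical choice is $g+g^T>0$ [2]. Actuator faults replace $g$ by $g\rho(t)$ with $\rho$ diagonal, and they can destroy this property. One remedy places $\rho$ in the Lyapunov function, which requires differentiable faults [3]. Another postulates an unknown auxiliary matrix [4], [5].

Zhou, Zhao, Song and Chen [1] extend the second remedy to over-actuated plants with intermittent faults. They write $g=Ab$, where $A$ is a known allocation matrix and $b$ is an unknown square extension matrix. They feed back the last backstepping error through $A^T$ with a scalar gain, and they assume that $Pg\rho A^T$ has positive definite symmetric part for some $P>0$. Fault-tolerant funnel control [6] uses a related definiteness condition.

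When $b=I$, the condition of [1] holds for every partial loss of effectiveness. This suggests a quantitative question: *how far can $b$ be from the identity before some fault with values in $[\epsilon,1]$ destabilizes the loop?*

The available results leave a wide gap. Switched systems can be stable without a quadratic Lyapunov function [7], but converse theorems such as [8] do not give the size of the margin. Diagonal dominance, familiar from asynchronous iterations [9], gives a spectral-norm margin that vanishes as the system grows. The best size-independent bound known to us is the quadratic one, of order $\sqrt\epsilon$.

The contributions are as follows.

1. For two or more modules, the auxiliary-matrix margin is exactly $2\sqrt\epsilon/(1+\epsilon)$ (Theorem 1).
2. For every over-actuated $A$ with full row rank and no zero column, the true size-independent margin has order $\epsilon^{1/4}$, with constants depending on $A$ (Theorem 2).
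3. For $A=I$, it is asymptotic to $\pi/(2\ln(1/\epsilon))$ (Theorem 3). Theorems 2 and 3 together cover all the allocation matrices admitted in [1].
4. Below the true margin, a family of norms replaces the last auxiliary matrix. This gives prescribed performance under the regularity assumptions of Section II (Theorem 4).

Several tools have earlier relatives. Lemma 2 is a continuous-time version, with forcing, of the finite-length theorem for relaxed projections [13] and the displacement estimate of [14]. Lemma 4 is a variational Rademacher–Menshov inequality in the spirit of [12], with the explicit constant needed here. The square counterexample uses a discrete Hilbert transform, the usual extremal example for triangular truncation. Triangular truncation also produces the logarithm in the rate of cyclic Gauss–Seidel iteration [10], [11]. All the lemmas are proved below.

*Notation:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, and $\|\cdot\|_p$ is the $L^p$ norm in time. The smallest singular value of $A$ is $\underline\sigma$. The 2-variation of a function $h$ is the seminorm
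$$\mathcal V(h)=\sup_{t_0<\dots<t_p}\Big(\sum_k|h(t_k)-h(t_{k-1})|^2\Big)^{1/2}.$$

## II. Problem Statement

Let $A\in\mathbb R^{n\times m}$ have full row rank and nonzero columns $a_1,\dots,a_m$. A plant with $\nu$ modules has allocation matrix $A_\nu=I_\nu\otimes A$. For $N\ge2$, consider
$$
\begin{aligned}
\dot x_i&=f_i(X_i,t)+g_i(X_i,t)x_{i+1},\qquad i<N,\\
\dot x_N&=f_N(X_N,t)+A_\nu\, b(X_{N-1},t)\big(\rho(t)u+\upsilon(t)\big),
\end{aligned}\tag{1}
$$
where $x_i\in\mathbb R^{\nu n}$ and $X_i=(x_1,\dots,x_i)$. The matrix $b\in\mathbb R^{\nu m\times\nu m}$ may couple all the modules. The fault $\rho$ belongs to the set $\mathcal R_\epsilon$ of measurable diagonal matrix functions with diagonal entries in $[\epsilon,1]$, where $0<\epsilon<1$.

Let $e=x_1-y^*$ be the tracking error. The objective is to keep all signals bounded and to enforce the unified performance constraint of [1], [3]:
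$$-\underline r_j<\zeta_j:=\frac{e_j}{\varphi_j(t)\sqrt{e_j^2+l^2}}<\bar r_j .\tag{2}$$
Here $l>0$, $\underline r_j,\bar r_j\in(0,1]$, and $0<\inf\varphi_j\le\varphi_j\le1$.

**Assumption 1.** The state is measured. The functions $y^*$ and $\varphi_j$ are known, smooth, and bounded together with their first $N$ derivatives. The $f_i$ and $g_i$ are continuous in the state and measurable in $t$. The $g_i$ and the measurable bias $\upsilon$ are bounded. Each $|f_i|$ is at most an unknown constant times a known smooth function $\phi_i(X_i)\ge1$.

**Assumption 2.** For $i<N$ there are unknown symmetric matrices $P_i(t)\ge I$, bounded and with bounded derivatives, such that $P_ig_i+g_i^TP_i$ is uniformly positive definite. The matrix $P_1$ is diagonal.

No auxiliary matrix is assumed at the last stage, where the faults enter. There, a feedback $u=-kA_\nu^Tz$ with scalar gain $k>0$ gives, after rescaling time, the principal part
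$$\dot z=-A_\nu\, b\,\rho(t)A_\nu^Tz.\tag{3}$$

**Definition 1.** Let $\mathcal B_\delta=\{b:\|b-I\|\le\delta\}$. A number $\delta$ is *admissible* if there are $M,\gamma>0$ such that the solutions of (3) satisfy $|z(t)|\le M\exp(-\gamma t)|z(0)|$ for all constant $b\in\mathcal B_\delta$ and all $\rho\in\mathcal R_\epsilon$. The *margin* $\delta_\nu(A,\epsilon)$ is the supremum of the admissible numbers. The *size-independent margin* is $\delta_\infty=\inf_\nu\delta_\nu$.

**Assumption 3.** The function $b$ in (1) is globally Lipschitz in $(X_{N-1},t)$, and $\sup\|b-I\|<\delta_\nu(A,\epsilon)$.

**Remark 1.** Increasing the scalar gain does not enlarge the margin. If $z(s)$ solves (3) with fault $\rho(s)$, then $z(\int_0^tk)$ solves the loop with gain $k(t)$ and fault $\rho(\int_0^tk)$. Other feedback structures may have other margins.

Taking $b=0$ shows that $\delta_\nu\le1$. Lower bounds will come from the following test.

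**Lemma 1.** Suppose there is $T>0$ such that $\min_{[0,T]}|z|\le|z(0)|/2$ for every solution of (3) with $b\in\mathcal B_\delta$ and $\rho\in\mathcal R_\epsilon$. Then $\delta$ is admissible.

*Proof:* The class $\mathcal R_\epsilon$ is shift invariant. Hence there are times $0=t_0\le t_1\le\cdots$ with $t_{k+1}-t_k\le T$ and $|z(t_k)|\le2^{-k}|z(0)|$. Since $|\dot z|\le(1+\delta)\|A\|^2|z|$, we have $t_k\to\infty$ for a nonzero solution. The same bound limits the growth on each $[t_k,t_{k+1}]$ to a fixed factor. ∎

## III. Main Result

### A. The Margin of the Auxiliary Matrix

Call $P=P^T>0$ an *auxiliary matrix for $b$* if $PA_\nu b\rho A_\nu^T$ has positive definite symmetric part for every diagonal $\rho$ with $\epsilon I\le\rho\le I$.

**Theorem 1.** Let $\delta_P=2\sqrt\epsilon/(1+\epsilon)$. If $\|b-I\|<\delta_P$, then $I$ is an auxiliary matrix for $b$. If $\nu\ge2$, then some $b$ with $\|b-I\|=\delta_P$ has no auxiliary matrix.

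*Proof:* From $(\rho-\epsilon I)(I-\rho)\ge0$ we get the Kantorovich inequality
$$(1+\epsilon)w^T\rho w\ge|\rho w|^2+\epsilon|w|^2\ge2\sqrt\epsilon\,|w||\rho w|.$$
Thus $w^Tb\rho w\ge(\delta_P-\|b-I\|)|w||\rho w|$. Taking $w=A_\nu^Tz$ proves the first claim.

Let $J$ be the planar rotation by $\pi/2$. Put $R=I+sJ$, $\rho^{(1)}=\operatorname{diag}(1,\epsilon)$ and $\rho^{(2)}=\operatorname{diag}(\epsilon,1)$. Suppose that both $PR\rho^{(i)}$ have positive definite symmetric part. Conjugate the second inequality by $J$ and add it to the first. Since $P+J^TPJ=(\operatorname{tr}P)I$, the symmetric part of $R\rho^{(1)}$ is positive definite. Its determinant then gives
$$|s|<2\sqrt\epsilon/(1-\epsilon).\tag{4}$$

Now take $s=2\sqrt\epsilon/(1-\epsilon)$. Let $b=(1+s^2)^{-1}R\otimes I_m$ on two modules and $b=I$ on the others. Then $\|b-I\|=s/\sqrt{1+s^2}=\delta_P$. Apply the faults $\rho^{(i)}\otimes I_m$, and restrict an auxiliary matrix to the invariant plane $\mathbb R^2\otimes\xi$, where $\xi$ is an eigenvector of $AA^T$. This contradicts (4). ∎

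The proof uses only two fault values. It therefore also excludes a continuously varying $P$ with uniform definiteness, as allowed in [1], as soon as the fault jumps between these values.

### B. Non-Square Allocation

**Theorem 2.** Let $A$ have full row rank and no zero column, and let $m>n$. There are $c_A,C_A>0$ such that for every $\epsilon\in(0,1)$:

(a) $\delta_\nu(A,\epsilon)\ge c_A\max\{\epsilon^{1/4},\nu^{-1/2}\}$ for all $\nu\ge1$;

(b) $\delta_\nu(A,\epsilon)\le C_A\epsilon^{1/4}$ for all $\nu\ge1/\epsilon$.

In particular, $c_A\epsilon^{1/4}\le\delta_\infty(A,\epsilon)\le C_A\epsilon^{1/4}$.

In this subsection, $C$ denotes constants depending only on $A$. Write $b=I+\Delta$. Then (3) consists of $\nu$ modules of the form
$$\dot z=-Av+d,\qquad v=\rho A^Tz,\tag{5}$$
whose stacked signals are coupled by $d=-A_\nu\Delta v$.

For one module and an interval $E=[t_0,t_1]$, define the dissipation $D_E=\int_Ez^TA\rho A^Tz\,dt$. The energy identity, together with $|z(t)|\le|z(t_0)|+\int_{t_0}^t|d|$, gives
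$$\sqrt{D_E}\le|z(t_0)|+\|d\|_{L^1(E)}.\tag{6}$$

**Lemma 2.** For every matrix $A$, of any rank, there is $L\ge1$ with the following property. For every bounded measurable diagonal $\rho\ge0$, every compact interval $E$ and every solution of (5),
$$\|v\|_{L^1(E)}\le L\big(\sqrt{D_E}+\|d\|_{L^1(E)}\big).\tag{7}$$

*Proof:* We use induction on the number of columns. With no columns there is nothing to prove.

For a given $A$, it suffices to treat $d=0$. Indeed, suppose that this case holds with constant $L_0$. By (6) and variation of constants, the zero-state response contributes at most $L_0\|d\|_1$ to $\|v\|_1$. The square root of the dissipation is a seminorm, so by (6) its value on the free response is at most $\sqrt{D_E}+\|d\|_1$. This gives (7) with $L=2L_0$.

Let $d=0$. We may assume that $z\in\operatorname{range}A$, since the orthogonal component affects neither side. Divide $E$ into consecutive intervals $E_k=[t_k,t_{k+1}]$, $0\le k\le p$, such that $\min_j\int_{E_k}\rho_j$ equals $1$ for $k<p$ and is at most $1$ for $k=p$. Write $D_k=D_{E_k}$.

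On $E_k$, some actuator $j$ has $\int_{E_k}\rho_j\le1$. By Cauchy–Schwarz, $\|v_j\|_{L^1(E_k)}\le\sqrt{D_k}$. Treating $-a_jv_j$ as a forcing term for the other actuators, the induction hypothesis gives
$$\|v\|_{L^1(E_k)}\le C\sqrt{D_k}.\tag{8}$$
This completes the proof if $p=0$.

If $k<p$, then for every $j$ there is a time in $E_k$ at which $|a_j^Tz|\le\sqrt{D_k}$. By (8), $z$ moves by at most $C\sqrt{D_k}$ on $E_k$. Since $A^T$ is injective on $\operatorname{range}A$, it follows that $|z(t_k)|\le C\sqrt{D_k}$.

The identity $|z(t_{k+1})|^2=|z(t_k)|^2-2D_k$ now shows that $|z(t_0)|,\dots,|z(t_p)|$ decrease geometrically, with a ratio depending only on $A$. Hence
$$\sum_{k\le p}\sqrt{D_k}\le\sum_{k\le p}|z(t_k)|\le C|z(t_0)|\le C\sqrt{D_0}.$$
Summing (8) completes the induction. ∎

*Proof of Theorem 2(a):* All signals are taken on an interval $[0,T]$.

**Step 1: The bound $\nu^{-1/2}$.** By (6) and (7), module $i$ satisfies
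$$\|v_i\|_1\le2L(|z_i(0)|+\|d_i\|_1).\tag{9}$$
Also, $\sum_i|d_i|\le\sqrt\nu\,\|A\|\delta\sum_i|v_i|$. If $4L\|A\|\sqrt\nu\,\delta\le1$, then summing (9) gives $\|v\|_1\le4L\sqrt\nu\,|z(0)|$ for every $T$. Since $|v|\ge\epsilon\underline\sigma|z|$, Lemma 1 applies with $T$ large.

**Step 2: Two estimates on Haar scales.** Let $\mathbb E_j$ denote averaging over the dyadic subintervals of $[0,T]$ of length $2^{-j}T$. Put $\Pi_0=\mathbb E_0$ and $\Pi_j=\mathbb E_j-\mathbb E_{j-1}$. These are mutually orthogonal projections with sum $I$, and
$$\|\Pi_jh\|_2\le\|\mathbb E_jh\|_2\le(2^j/T)^{1/2}\|h\|_1.\tag{10}$$
Let $\mathcal S:d\mapsto v$ be the zero-state map of one module. By (9), (10) and $\|d\|_1\le\sqrt T\|d\|_2$,
$$\|\Pi_j\mathcal Sd\|_2\le C2^{j/2}\|d\|_2.\tag{11}$$

Next let $d=\Pi_kd$ and $F(t)=\int_0^td$. Let $E$ range over the dyadic intervals of generation $\max\{k-1,0\}$, and put $p_E=\|d\|_{L^1(E)}$. The function $F$ vanishes at the left end of each $E$, so $|F|\le p_E$ on $E$. Moreover,
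$$p^2:=\sum_Ep_E^2\le2^{1-k}T\|d\|_2^2.$$
For the zero-state solution, $x=F-z$ satisfies $\dot x=Av$ and $x(0)=0$. Put $D=D_{[0,T]}=\int(F-x)^T\dot x$. Lemma 2 gives
$$D+\tfrac12|x(T)|^2=\int F^TAv\le C\sum_Ep_E\big(\sqrt{D_E}+p_E\big)\le Cp(\sqrt D+p).$$
Thus $\sqrt D+|x(T)|\le Cp$. Since $\rho\le I$, we have $\|v\|_2^2\le D$, and therefore
$$\|\mathcal Sd\|_2^2+|z(T)|^2\le CT2^{-k}\|d\|_2^2\qquad\text{if }d=\Pi_kd.\tag{12}$$
Summing squares over the modules shows that (11) and (12) hold for the stacked signals with the same constants.

**Step 3: A small-gain estimate.** Define
$$\|h\|_*^2=\sum_{j\ge0}2^{-j/2}\|\Pi_jh\|_2^2.$$
By (11) and (12), the block $\Pi_j\mathcal S\Pi_k$ has $\|\cdot\|_*$-operator norm at most
$$C\min\big\{2^{(j+k)/4},\ \sqrt T\,2^{-(j+k)/4}\big\}.$$
Every row and column sum of this array is at most $CT^{1/4}$. Schur's test gives $\|\mathcal Sd\|_*\le CT^{1/4}\|d\|_*$.

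The free response $v^0$ satisfies $\|v_i^0\|_2\le|z_i(0)|$ and $\|v_i^0\|_1\le2L|z_i(0)|$. Applying (10) to each module,
$$\|v^0\|_*^2\le C|z(0)|^2\sum_j2^{-j/2}\min\{1,2^j/T\}\le CT^{-1/2}|z(0)|^2.$$
The constant matrix $A_\nu\Delta$ commutes with each $\Pi_j$, so $\|d\|_*\le\|A\|\delta\|v\|_*$. Suppose that $\delta T^{1/4}$ is below a small constant. Since $v=v^0+\mathcal Sd$ and $\|v\|_*<\infty$, we obtain
$$\|d\|_*\le C\delta T^{-1/4}|z(0)|.$$

**Step 4: Contraction.** By (12) and Cauchy–Schwarz, the forced part of $z(T)$ has norm at most
$$C\sqrt T\sum_k2^{-k/2}\|\Pi_kd\|_2\le C\sqrt T\,\|d\|_*\le C\delta T^{1/4}|z(0)|.$$
The free part has norm at most $\exp(-\epsilon\underline\sigma^2T)|z(0)|$. Take $T=2/(\epsilon\underline\sigma^2)$ and $\delta=c_A\epsilon^{1/4}$ with $c_A$ small. Then $|z(T)|\le|z(0)|/2$, and Lemma 1 applies. ∎

*Proof of Theorem 2(b):* Since $\delta_\nu\le1$, we may assume that $\epsilon$ is small in terms of $A$. The idea is that a fault can reverse the component of $v$ along $\ker A$ without changing $Av$. This lets it turn signals of either sign into positive ones.

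**Step 1: Reduction to scalar modules.** We use a standard device from plank problems. Let $\xi$ maximize $\prod_j|a_j^T\xi|$ on the unit sphere. Then $c_j=a_j^T\xi\ne0$, and the Lagrange condition reads $\sum_ja_j/c_j=m\xi$. With $\psi_j=1/(mc_j)$, this says $A\psi=\xi$.

Since $m>n$, we can choose $0\ne\chi\in\ker A$ with $|\chi_j|\le|\psi_j|/2$. The matrices
$$R^0=\operatorname{diag}(\psi_j/c_j),\qquad R^\pm=\operatorname{diag}\big((\psi_j\pm\chi_j)/c_j\big)$$
are positive definite. Put $\mu=\epsilon/\min_jR^0_{jj}$, and fix $\kappa>0$ with $\kappa R^\pm\le I/2$.

Give each module three modes $\theta\in\{0,\pm1\}$, with fault values $\mu R^0$ and $\mu R^0+\kappa R^\pm$. For small $\epsilon$, these lie between $\epsilon I$ and $I$. If $z_i=x_i\xi$ with $x_i$ scalar, then
$$v_i=\big((\mu+\kappa|\theta_i|)\psi+\kappa\theta_i\chi\big)x_i.$$
The vectors $\psi$ and $\chi$ are independent, so there is $w$ with $w^T\psi=0$ and $w^T\chi=1$. Set $\Delta=-\beta G\otimes\psi w^T$. Then (3) preserves the subspace $\{z_i=x_i\xi\}$, on which
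$$\dot x_i=-(\mu+\kappa|\theta_i|)x_i+\kappa\beta\sum_kG_{ik}\theta_kx_k.\tag{13}$$

**Step 2: A growing solution.** Let $K$ be a power of two, and let $H$ be an orthogonal $K\times K$ matrix with entries $\pm K^{-1/2}$. On $2K$ modules, take
$$G=\begin{bmatrix}0&I\\H&0\end{bmatrix},\qquad\beta=\sqrt6\,K^{-1/4}.$$
Any further modules are uncoupled and remain at zero. Write $\exp(\mu t)x=(p,q)\in\mathbb R^K\times\mathbb R^K$, and start with all entries of $p$ positive. Repeat the following two phases, each of duration $(\ln2)/\kappa$.

*Phase 1.* Let $p_j=\bar p$ be the largest entry of $p$. Give that module mode $\pm1$, and give all others mode $0$. By (13), $p_j$ is halved, and $q$ changes by $\pm\beta\bar p/2$ times the $j$th column of $H$. By the triangle inequality, one choice of sign gives
$$\sum_i|q_i|\ge\tfrac12\beta\bar p\sqrt K.$$

*Phase 2.* Give the module of each $q_i$ the mode $\operatorname{sign}q_i$, and give the $p$-modules mode $0$. Then each $p_i$ gains $\beta|q_i|/2$, where $q_i$ is the value at the start of the phase.

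Over one cycle, $p$ stays positive and $\sum_ip_i$ increases by at least
$$\big(\tfrac14\beta^2\sqrt K-\tfrac12\big)\bar p=\bar p\ge\tfrac1K\sum_ip_i.$$
So this sum is multiplied by at least $1+1/K\ge2^{1/K}$, while $\exp(-\mu t)$ is multiplied by $2^{-2\mu/\kappa}$. Hence $x$ is unbounded if $K<\kappa/(2\mu)$.

Choose the largest power of two with $K\le\min\{\kappa/(4\mu),1/(2\epsilon)\}$. Then $2K\le\nu$ and $K\ge1/(C\epsilon)$. Finally, $\|\Delta\|=\beta|\psi||w|\le C_A\epsilon^{1/4}$. ∎

**Remark 2.** Intermittency is essential here. For a constant fault, each module is stable and time invariant. By (6) and (7), its transfer function from $d$ to $v$ has norm at most $2L$. The small-gain theorem then gives stability whenever $\|b-I\|<1/(2L\|A\|)$, for all $\epsilon$ and $\nu$.

### C. Square Allocation

**Theorem 3.** Let $A=I_n$ and $\ell=\ln(1/\epsilon)$. For all $n$, $\nu$ and $\lambda>1$,
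$$\delta_\nu(I_n,\epsilon)\ge\frac{\pi(1-1/\lambda)}{2\big(\ell+2\ln(2\lambda)+4\big)}.\tag{14}$$
In particular, $\delta_\nu\ge\pi/(4\ell+28)$. As $\epsilon\to0$, uniformly over $n\nu\ge1/\epsilon$,
$$\delta_\nu(I_n,\epsilon)=\frac{\pi}{2\ell+O(\ln\ell)}.\tag{15}$$

Write $\nabla_rh(t)=h(t)-h(t-r)$. Grouping times by their residue modulo $r$ gives
$$\|\nabla_rh\|_2^2\le r\,\mathcal V(h)^2.\tag{16}$$

**Lemma 3.** Let $\dot z=-\rho z+\dot F$ be a scalar equation on $[0,T]$, with $\epsilon\le\rho\le1$ and $F(0)=0$. Put $y(t)=\int_0^t\rho z$. Then both $\mathcal V(y)$ and $(\int_0^T\rho z^2)^{1/2}$ are at most $|z(0)|+\mathcal V(F)$.

*Proof:* Let $\tilde F=z(0)+F$, extended by zero to negative times. Then $\mathcal V(\tilde F)\le|z(0)|+\mathcal V(F)$ and $\dot y=\rho(\tilde F-y)$. In the new time $s=\int_0^t\rho$, which preserves $\mathcal V$,
$$y(s)=\int_0^\infty\exp(-r)\tilde F(s-r)\,dr,\qquad z(s)=\int_0^\infty\exp(-r)\nabla_r\tilde F(s)\,dr.$$
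Apply Minkowski's inequality to the first formula. Apply Jensen's inequality and (16) to the second. ∎

**Lemma 4.** Let $T\ge1$, and let $F$ be an absolutely continuous vector function on $[0,T]$, of any finite dimension. Then
$$Z(F):=\Big(\sum_i\mathcal V(F_i)^2\Big)^{1/2}\le\frac2\pi(\ln T+4)\max\{\mathcal V(F),\|\dot F\|_2\}.$$

*Proof:* Normalize the maximum to $1$, and extend $F$ to $\mathbb R$ by its endpoint values. Choose a separate partition of $[0,T]$ for each component. Let $c_{ik}$ be the increments of $F_i$, and put $S^2=\sum_{i,k}c_{ik}^2$. Let $h_i$ equal $c_{ik}$ on the $k$th interval of its partition and vanish elsewhere. Then $S^2=\int h^T\dot F$.

Along any increasing sequence of times, each step of $h_i$ occurs in at most two nonzero increments. Hence $\mathcal V(h)\le2S$. Also, $\|h\|_2\le S\sqrt T$. With (16), this gives
$$\|\nabla_rh\|_2\le2S\min\{\sqrt r,\sqrt T\},\qquad\|\nabla_rF\|_2\le\min\{r,\sqrt r\}.$$
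We use the unitary Fourier transform and the identity $|\omega|=\frac1\pi\int_0^\infty4\sin^2(r\omega/2)\,r^{-2}dr$. By Plancherel and Cauchy–Schwarz,
$$
\begin{aligned}
S^2&\le\int|\hat h|\,\big|\widehat{\dot F}\big|\,d\omega
=\frac1\pi\int_0^\infty\!\!\int\big|\widehat{\nabla_rh}\big|\,\big|\widehat{\nabla_rF}\big|\,d\omega\,\frac{dr}{r^2}\\
&\le\frac{2S}\pi\Big(\int_0^1\frac{dr}{\sqrt r}+\int_1^T\frac{dr}r+\sqrt T\int_T^\infty\frac{dr}{r^{3/2}}\Big)=\frac{2S}\pi(\ln T+4).
\end{aligned}
$$
Take the supremum over the partitions. ∎

*Proof of Theorem 3:*

**Step 1: Lower bound.** Let $z$ solve (3) on $[0,T]$ with $b=I+\Delta\in\mathcal B_\delta$. Put
$$y(t)=\int_0^t\rho z,\qquad F=-\Delta y,\qquad Y=|z(0)|+Z(F).$$
The number $Y$ is finite because $F$ is Lipschitz. Applying Lemma 3 to each component gives
$$\mathcal V(y)\le Y,\qquad\|\dot y\|_2^2\le\int_0^Tz^T\rho z\le Y^2.$$
By Lemma 4, $Z(F)\le\frac2\pi(\ln T+4)\delta Y$.

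Take $T=4\lambda^2/\epsilon$, and let $\delta$ be the right side of (14). Then $Z(F)\le(1-1/\lambda)Y$, so $Y\le\lambda|z(0)|$. Consequently,
$$\epsilon T\min_{[0,T]}|z|^2\le\lambda^2|z(0)|^2.$$
Lemma 1 proves (14). The choice $\lambda=2$ gives the simpler bound, and $\lambda=\ell$ gives the lower bound in (15).

**Step 2: A traveling wave.** For small $\epsilon$, put
$$\eta=1/\ell\le1/10,\qquad\tau=\ln(3/\eta),\qquad K=\lfloor\eta/(8\epsilon\tau)\rfloor.$$
Then $K\le1/\epsilon$ and $\ln K=\ell-O(\ln\ell)$. Define
$$c_j=\frac1{K\sin(\pi j/K)},\qquad\sigma=\sum_{j=1}^{K-1}c_j\ge\frac2\pi\ln\frac K2.$$
Let $\varrho$ be $K\tau$-periodic, equal to $1$ on $[0,\tau)$ and to $\epsilon$ on $[\tau,K\tau)$.

Let $\mathcal X$ be the space of continuous scalar functions with $y(t+K\tau)=-y(t)$, with the supremum norm. The set
$$\mathcal C=\{y\in\mathcal X:\ \|y\|_\infty\le2,\ y(\tau)=1,\ |y-1|\le\eta\text{ on }[\tau,K\tau]\}$$
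is nonempty, closed, bounded and convex.

For $y\in\mathcal C$, put $F(t)=\sigma^{-1}\sum_jc_jy(t+j\tau)$. Let $h$ be the unique bounded solution on $\mathbb R$ of $\dot h=\varrho(F-h)$. Then $h\in\mathcal X$, $\|h\|_\infty\le2$ and $|\dot h|\le4\varrho$. Since $|F-1|\le\eta$ on $[0,\tau]$,
$$|h(\tau)-1|\le\eta+3\exp(-\tau)=2\eta.$$
On $[\tau,K\tau]$ we have $|h-h(\tau)|\le4\epsilon K\tau\le\eta/2$, so $|h|\le1+3\eta$ there. The same bound holds on $[0,\tau]$, where $h$ is an average of $h(0)=-h(K\tau)$ and of values of $F$ on $[0,\tau]$.

It follows that $h/h(\tau)\in\mathcal C$. The map $y\mapsto h/h(\tau)$ is continuous, and its image is relatively compact by Arzelà–Ascoli. Schauder's theorem gives a fixed point, which satisfies
$$\dot y(t)=\varrho(t)\Big(\beta\sum_jc_jy(t+j\tau)-y(t)\Big),\qquad0<\beta\le\frac1{(1-2\eta)\sigma}.\tag{17}$$

**Step 3: The mismatch.** Put $x_i(t)=y(t+i\tau)$ and $\rho_i(t)=\varrho(t+i\tau)$ for $0\le i<K$. Then $x(t+\tau)=Ux(t)$, where $U$ is an orthogonal signed cyclic shift with $U^K=-I$. With $Q=\sum_jc_jU^j$, equation (17) becomes
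$$\dot x=-\rho(I-\beta Q)x.$$
Since $c_j=c_{K-j}$, the matrix $Q$ is skew-symmetric. Its eigenvalues have imaginary parts
$$\frac1K\sum_{j=1}^{K-1}\frac{\sin(\pi jk/K)}{\sin(\pi j/K)}=1-\frac kK,\qquad k=1,3,\dots,2K-1.$$
This identity is clear for $k=1$. Increasing $k$ by $2$ adds $\frac2K\sum_j\cos(\pi j(k+1)/K)=-2/K$ to the left side. Hence $\|Q\|\le1$.

The matrix $b=I-\beta Q$ is invertible, and $z=bx$ is a nonzero periodic solution of (3). Padding with uncoupled channels gives $\delta_\nu\le\beta$ whenever $n\nu\ge K$. Finally,
$$\frac{\pi}{2\beta}\ge(1-2\eta)\ln\frac K2=\ell-O(\ln\ell),$$
which proves (15). ∎

**Remark 3.** Let $A=[I_n,\Lambda]$ as in [1]. If only the first $n$ actuators of each module are commanded, the loop becomes square, with mismatch at most $\|A\|\|\Delta\|$. For deep partial faults and many modules, leaving the redundant actuators unused therefore gives a larger margin than allocating through $A^T$.

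### D. Controller Design

We keep the error transformation of [1], [3] and use nonlinear damping at each step.

**Step 1:** On the set (2), define
$$z_{1j}=\frac{\zeta_j}{(\underline r_j+\zeta_j)(\bar r_j-\zeta_j)}.$$
The matrix $W=\partial z_1/\partial x_1$ is diagonal and positive definite. With $\omega=W^{-1}\partial_tz_1$, we have $\dot z_1=W(\dot x_1+\omega)$. Set
$$\Psi_1=(1+\operatorname{tr}W^{-2})(\phi_1+|\omega|^2),\qquad\alpha_1=-\Psi_1(1+|z_1|^2)Wz_1.$$

**Step $i$ ($2\le i\le N$):** Put $z_i=x_i-\alpha_{i-1}$ and
$$
\begin{aligned}
\Psi_i&=\phi_i+|\partial_t\alpha_{i-1}|^2+\sum_{k<i}\big(1+\|\partial_{x_k}\alpha_{i-1}\|_{\mathrm F}^2\big)(\phi_k+|x_{k+1}|^2),\\
\alpha_i&=-\Psi_i(1+|z_i|^2)z_i,
\end{aligned}
$$
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. The control law is
$$u=A_\nu^T\alpha_N.\tag{18}$$
Each $\alpha_i$ is a smooth function of $X_i$ and of the derivatives of $y^*$ and $\varphi_j$ up to order $i$. The law uses no knowledge of $\epsilon$, $b$ or the $P_i$.

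## IV. Stability Analysis

The next lemma supplies the replacement for the last auxiliary matrix. It is the standard converse Lyapunov construction [8], with its dependence on $b$ made explicit.

**Lemma 5.** Let $\delta<\delta_\nu(A,\epsilon)$. There are norms $\|\cdot\|_b$, $b\in\mathcal B_\delta$, and constants $c,\lambda>0$ such that $|z|\le\|z\|_b\le c|z|$ and the following holds. Let $b(t)\in\mathcal B_\delta$ and $z(t)$ be locally absolutely continuous, with
$$\dot z=-kA_\nu b\rho A_\nu^Tz+d,\qquad k\ge0,\quad\rho\in\mathcal R_\epsilon.$$
Then, almost everywhere,
$$\frac d{dt}\|z\|_b\le-\lambda k|z|+c|d|+c\|\dot b\||z|.\tag{19}$$

*Proof:* Let $\Phi_{b,\rho}$ be the transition matrix of (3), and let $M,\gamma$ be as in Definition 1. Define
$$\|z\|_b=\sup_{\rho\in\mathcal R_\epsilon,\ t\ge0}\exp(\gamma t/2)\,|\Phi_{b,\rho}(t)z|.$$
Then $|z|\le\|z\|_b\le M|z|$. Variation of constants gives
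$$\|\Phi_{b,\rho}(t)-\Phi_{b',\rho}(t)\|\le M^2\|A\|^2\,t\exp(-\gamma t)\|b-b'\|.$$
Hence $\big|\|z\|_b-\|z\|_{b'}\big|\le c\|b-b'\||z|$, and $\|z(t)\|_{b(t)}$ is locally absolutely continuous.

Fix a time $t$ at which this function, $z$ and $b$ are differentiable and the equation holds. Put $B=A_\nu b(t)\rho(t)A_\nu^T$. Concatenating the constant fault $\rho(t)$ with an arbitrary fault shows that
$$\|\exp(-sB)z\|_{b(t)}\le\exp(-\gamma s/2)\|z\|_{b(t)},\qquad s\ge0.$$
Since $z(t+s)=\exp(-sk(t)B)z(t)+sd(t)+o(s)$, inequality (19) follows with $\lambda=\gamma/2$. ∎

**Theorem 4.** Consider (1) with $N\ge2$ under Assumptions 1–3, with any $\rho\in\mathcal R_\epsilon$ and the controller (18). If (2) holds at $t=0$, then every maximal solution exists on $[0,\infty)$, all closed-loop signals are bounded, and (2) holds for all $t\ge0$. If $\underline r_j=\bar r_j=\varphi_j(0)=1$ for all $j$, then every initial state is allowed.

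*Proof:* Consider a maximal Carathéodory solution in the open set (2). Below, $c$ and $\lambda$ denote positive constants independent of time. By construction, $\Psi_i\ge1$ and
$$|f_i|+|\dot\alpha_{i-1}|+|\dot X_{i-1}|\le c\Psi_i,\qquad2\le i\le N.$$
Assumption 3 then gives $\|\dot b\|\le c\Psi_N$. Lemma 5 with $k=\Psi_N(1+|z_N|^2)$ yields
$$\frac d{dt}\|z_N\|_b\le\Psi_N\big(c+c|z_N|-\lambda|z_N|^3\big).$$
Hence $z_N$ is bounded.

Suppose that $2\le i<N$ and that $z_{i+1}$ is bounded. Assumption 2 gives
$$\frac d{dt}(z_i^TP_iz_i)\le\Psi_i\big(c|z_i|+c|z_i|^2-\lambda|z_i|^4\big),$$
so $z_i$ is bounded. By downward induction, $z_2$ is bounded.

The matrices $P_1$ and $W$ commute, and $|z_1|\le\|W^{-1}\||Wz_1|$. Therefore, whenever $|z_1|\ge1$,
$$
\begin{aligned}
\frac d{dt}(z_1^TP_1z_1)&\le-\lambda\Psi_1|z_1|^2|Wz_1|^2+c|Wz_1|(\phi_1+|\omega|)+c|z_1|^2\\
&\le\Psi_1|Wz_1|^2\big(c-\lambda|z_1|^2\big).
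\end{aligned}
$$
Thus $z_1$ is bounded.

Each $\zeta_j$ now stays in a compact subinterval of $(-\underline r_j,\bar r_j)$. So $e$ is bounded, and the arguments of $\alpha_1$ stay in a compact subset of its domain. It follows in turn that $\alpha_1,x_2,\alpha_2,\dots,x_N,u$ are bounded. The solution therefore extends to $[0,\infty)$. ∎

## V. Illustrative Example

### A. Square Case

Let $H$ be an orthogonal matrix of order $4096$ with entries $\pm1/64$, and take
$$b=I+0.02\begin{bmatrix}0&H\\-H^T&0\end{bmatrix}.$$
The entrywise absolute value of $b-I$ has spectral radius $1.28$, so no diagonal scaling makes $b$ diagonally dominant.

For a unit vector $x$, the plane spanned by $(Hx,0)$ and $(0,x)$ is invariant under $b$ and under faults that are constant on each of the two blocks. By (4), no auxiliary matrix exists once $\epsilon\le9\times10^{-5}$.

In contrast, $\pi/(4\ell+28)>0.02$ for every $\epsilon\ge10^{-14}$. By Theorem 3, Assumption 3 holds throughout this range.

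### B. Non-Square Case

The four-wheel spacecraft of [1] has $A=[I_3,\xi]$ with $\xi=(1,1,1)^T/\sqrt3$. Here the reduction (13) can be carried out with the fault values
$$\epsilon I,\qquad\operatorname{diag}(1,1,1,\epsilon),\qquad\operatorname{diag}(\epsilon,\epsilon,\epsilon,1).$$
They correspond to $\psi=(\xi,1)/2$, $\chi=(\xi,-1)/2$, $w=2\chi$, $\mu=2\epsilon$ and $\kappa=1-\epsilon$. For every power of two $K<(1-\epsilon)/(4\epsilon)$, a mismatch of norm $\sqrt6\,K^{-1/4}$ therefore destabilizes $2K$ coupled modules.

A constant inertia matrix $J_0>0$ is also covered. If the module gain is $J_0^{-1}A$, the substitution $z_i\mapsto J_0^{1/2}z_i$ gives (3) with $J_0^{-1/2}A$ in place of $A$. By Theorem 2(a) with $\nu=1$, the loop of a single spacecraft has a positive margin independent of $\epsilon$.

## VI. Conclusion

For scalar-gain feedback through the transposed allocation matrix, we determined how the size-independent mismatch margin depends on the depth of intermittent faults. The auxiliary matrix certifies order $\epsilon^{1/2}$. The true order is $\epsilon^{1/4}$ for over-actuated allocation, and the margin for identity allocation is asymptotic to $\pi/(2\ln(1/\epsilon))$.

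These improvements concern deep faults. The bound $\pi/(4\ell+28)$ overtakes the quadratic one between $\epsilon=10^{-3}$ and $\epsilon=5\times10^{-4}$, and we have not computed $c_A$. The sharp non-square constant, and the exact non-square order for intermediate numbers of modules, are left for future work.
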